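# Energy-Optimal Orthogonal Spectrum Sharing for Federated Edge Learning with CPU-GPU Computing: Equilibrium, Hardness and an Efficient Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng, Du, Huang and Leung characterized energy-optimal *computation-and-communication resource management* (C²RM) for *federated edge learning* (FEEL) when all devices participate and bandwidths are fixed throughout a round. We remove both restrictions. As in their model, access is orthogonal, channels are known and constant within a round, processor power is cubic in speed, and there are no peak limits on speed or transmit power. We show that every optimal policy serves devices one at a time and satisfies an equilibrium with strictly increasing spectrum prices. With $M\ge2$ participants, fixed allocation is never optimal. Given $\beta$ times the bandwidth and $\sigma\ge1$ times the latency, it matches the optimal energy on all instances if and only if $\beta\ge M[1-(1-1/\sigma)^{1/M}]$. Finding an optimal policy is strongly NP-hard, even with full participation and equal payloads. Nevertheless, device selection, spectrum sharing, power control and CPU-GPU control can be jointly optimized to within a factor $1+\varepsilon$ in time $2^{O(\varepsilon^{-9})}n^{O(1)}$, where $n$ is the input length plus the aggregate load in bit/s/Hz. Polynomial dependence on $1/\varepsilon$ is impossible unless P = NP.

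## I. Introduction

In a round of FEEL, each participating device computes a model update and uploads it before a common deadline. Slower computation saves processor energy but leaves less time for transmission. Since the uplink is shared, this tradeoff couples all devices.

Zeng, Du, Huang and Leung [1, Theorem 1] resolved the tradeoff for devices with a CPU and a GPU, assuming that each device keeps one bandwidth for the whole round. The optimal policy then equalizes several marginal energies. They observed that such a policy leaves spectrum idle while devices compute. They regarded optimal sharing of that spectrum as intractable, and proposed heuristics for it and for device selection [1, Secs. IV and V]. This paper treats the joint problem, with guarantees against all time-varying policies in their model.

### A. Resource Management within a Round

Fixed frequency division is also used in [2]. Mo and Xu [3] optimize time-division and non-orthogonal uploading that follow a common computation phase. You *et al.* [4] study time division for offloading with prescribed arrival times.

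Overlapping one device's upload with another's computation is an established idea [5], [6]. The closest work is that of Zheng *et al.* [7], who minimize latency by time-varying spectrum allocation and speed control. Their model includes peak limits and background traffic, which ours omits. Their algorithm reaches a stationary point for a given upload order, and the order is chosen heuristically. We know of no earlier approximation guarantee for minimizing energy jointly over participants, upload order, spectrum and speeds.

### B. Scheduling with Nonlinear Costs

After time reversal, our problem becomes single-machine scheduling with a nonlinear completion cost. For a prescribed set of jobs with fixed lengths, Megow and Verschae [8] give a polynomial-time approximation scheme. Controllable lengths with a linear completion cost are studied in [8], [9]. Here the completion cost is nonlinear, the lengths are controllable, and the job set must be chosen.

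Our scheme uses Smith's weight-to-length ratio [10], the shifting technique [11], and linear-programming rounding with reserved positions for large jobs, as in Bonifaci and Wiese [12]. The equilibrium makes these tools applicable, because it confines each upload duration to a short list of comparable values.

### C. Contributions

The following results hold in the model of Section II.

- **Equilibrium under time-varying allocation (Theorem 1).** Each ordered list of participants has a unique optimal policy, found by a scalar search. For $M\ge2$, the optimum is strictly below that of [1, Theorem 1] on every instance.
- **Exact cost of fixed allocation (Theorem 2).** We determine the extra bandwidth and latency that fixed allocation needs in the worst case. With no extra bandwidth, the latency factor tends to $e/(e-1)$ as $M\to\infty$.
- **Hardness (Theorem 3).** The problem is strongly NP-hard even without device selection.
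- **Approximation scheme (Theorem 4).** The joint problem has a deterministic approximation scheme whose running time is polynomial in the size $n$ of Section II-C, with an exponent independent of the accuracy.

## II. Models and Metrics

A server selects exactly $M$ devices from $\mathcal K=\{1,\dots,K\}$ for a round $[0,T]$. The physical model is that of [1], except that workloads and payloads may differ among devices. All parameters are positive and known to the server.

### A. Model of Heterogeneous Computing

A selected device $k$ computes during $[0,r_k]$, where $0<r_k<T$. Its CPU and GPU speeds $f_k(t),f'_k(t)\ge0$ must complete the workload $W_k$:
$$\int_0^{r_k}(f_k+f'_k)\,dt\ge W_k,\qquad E_k^{\rm cmp}=\int_0^{r_k}(C_kf_k^3+G_kf_k'^3)\,dt .$$

### B. Multiple-Access Model

Device $k$ uses bandwidth $B_k(t)\ge0$, which vanishes before $r_k$, and power spectral density $P_k(t)\ge0$. At all times $\sum_kB_k(t)\le B$. With channel gain $h_k$, noise density $N_0$ and payload $L_k$,
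$$\int_{r_k}^TB_k\log_2\Big(1+\frac{P_kh_k^2}{N_0}\Big)dt\ge L_k,\qquad E_k^{\rm cmm}=\int_{r_k}^TB_kP_k\,dt .$$
All controls are arbitrary measurable functions, without peak limits.

### C. Performance Metric

A *policy* consists of the selected devices and their controls. Let $E^*(B,T)$ be the infimum of the sum energy $\sum_k(E_k^{\rm cmp}+E_k^{\rm cmm})$. Let $E^{\rm fix}(B,T)$ be the infimum when each $B_k$ is constant on $[r_k,T]$. For $M=K$ and equal workloads and payloads, $E^{\rm fix}$ is the value of Problem P4 in [1].

For complexity statements the parameters are rational. The *size* $n$ is their total bit length plus $\lceil\sum_kL_k/(BT)\rceil$. The second term is included because energies can be exponential in it.

## III. C² Resource Management with Spectrum Sharing

### A. Problem Formulation

Define
$$a_k=\frac{C_kG_kW_k^3}{(\sqrt{C_k}+\sqrt{G_k})^2},\quad c_k=\frac{BN_0}{h_k^2},\quad \ell_k=\frac{L_k\ln2}{B},\quad g_k(\tau)=c_k\tau(e^{\ell_k/\tau}-1).$$

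A *schedule* is an ordered list of $M$ devices, renumbered $1,\dots,M$, with *lengths* $\tau_k>0$ of sum less than $T$. Its *start times* are $r_k=T-\sum_{j\ge k}\tau_j$, and $r_{M+1}=T$. It defines the following policy.

- Device $k$ computes at constant speeds with $f_k+f'_k=W_k/r_k$ and $C_kf_k^2=G_kf_k'^2$. This is the CPU-GPU equilibrium of [1].
- It then sends exactly $L_k$ bits at constant power, using the whole band during $[r_k,r_{k+1}]$.

**Lemma 1** (Sequential Uploading). *Number the devices of any policy so that $r_1\le\dots\le r_M$. This order and the lengths $\tau_k=B^{-1}\int B_k\,dt$ form a schedule. It uses strictly less energy than the policy, unless the two coincide.*

*Proof.* See Appendix A.

Here policies are identified if their speeds, bandwidths and transmit powers agree almost everywhere. By Lemma 1,
$$\textbf{(P)}\qquad E^*=\inf_{\text{schedules}}\ \sum_{k=1}^M\Big[\frac{a_k}{r_k^2}+g_k(\tau_k)\Big].$$

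### B. Properties of Optimal Policy

The *spectrum price* of device $k$ is
$$\lambda_k=-g_k'(\tau_k)=c_k\varphi(\ell_k/\tau_k),\qquad \varphi(z)=(z-1)e^z+1=\int_0^zse^s\,ds .$$
With $\psi(y)=1/\varphi^{-1}(y)$, the length corresponding to a price $\lambda$ is $D_k(\lambda)=\ell_k\psi(\lambda/c_k)$. It decreases strictly from $\infty$ to $0$.

**Theorem 1** (Increasing-Price Equilibrium). *Fix an ordered list of $M$ devices. Among policies with $r_1\le\dots\le r_M$, exactly one has minimum energy. It is the unique schedule in this order satisfying*
$$\lambda_k-\lambda_{k-1}=\frac{2a_k}{r_k^3},\qquad k=1,\dots,M,\qquad\lambda_0=0.\tag{1}$$
*Hence $E^*$ is attained, and every optimal policy has this form. If $M\ge2$, then $E^*<E^{\rm fix}$.*

*Proof.* See Appendix A.

**Remark 1** (Comparison with Fixed Allocation). In [1], all devices have the same marginal value of bandwidth. In (1), a later device pays a higher price, because lengthening its upload forces every earlier device to compute faster.

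### C. Policy Computation for a Given Order

Given $r_1$, equation (1) and $r_{k+1}=r_k+D_k(\lambda_k)$ determine all other variables. By induction, increasing $r_1$ lowers every price and raises every $r_k$. Moreover, $r_{M+1}\to0$ as $r_1\to0$, and $r_{M+1}>T$ at $r_1=T$. Bisection on $r_1$ therefore solves $r_{M+1}=T$.

This search can be applied to the order in which any policy finishes its computations, including the greedy sharing policy of [1]. The resulting equilibrium uses no more energy than that policy.

### D. Discussion on the Bandwidth-Latency Tradeoff

**Theorem 2** (Cost of Fixed Allocation). *Let $M\ge2$, $\beta>0$ and $\sigma\ge1$. The inequality $E^{\rm fix}(\beta B,\sigma T)\le E^*(B,T)$ holds for all instances with $M$ participants if and only if*
$$\beta\ge M\big[1-(1-1/\sigma)^{1/M}\big].\tag{2}$$
*At equal resources, $E^{\rm fix}/E^*$ is unbounded, already for $K=M=2$.*

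*Proof.* See Appendix B.

At unchanged latency, the worst-case bandwidth factor is thus $M$. At unchanged bandwidth, the worst-case latency factor is $[1-(1-1/M)^M]^{-1}$, which increases from $4/3$ to $e/(e-1)$.

## IV. Joint Device Selection and Ordering

### A. Complexity of Scheduling

It remains to choose the ordered list in Theorem 1.

**Theorem 3** (Hardness). *Problem (P) is strongly NP-hard, even when $M=K$ and all workloads and all payloads are equal. Unless P = NP, no algorithm finds a $(1+\varepsilon)$-approximation in time polynomial in $n$ and $1/\varepsilon$.*

*Proof.* See Appendix C.

### B. Scheduler Design

Take $\varepsilon$ below a sufficiently small absolute constant, with $1/\varepsilon$ a perfect square. Set
$$\kappa=2/\sqrt\varepsilon,\qquad Q=882\kappa/\varepsilon .$$

*1) Restricting the lengths.* Let $\bar\lambda$ be a power of $1+\varepsilon$. For each power $\lambda$ of $1+\varepsilon$ in $[\varepsilon\bar\lambda/2,\bar\lambda]$, choose a rational number in $[D_k((1+\varepsilon)\lambda),D_k(\lambda)]$. These numbers form the *menu* of device $k$. Let $p_k$ be the smallest of them.

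**Lemma 2** (Price Compression). *The menu of device $k$ lies in $[p_k,\kappa p_k]$. For some $\bar\lambda\in[2^{-O(n)},2^{O(n)}]$, a schedule with menu lengths has energy at most $(1+\varepsilon)^2(1+4\varepsilon)E^*$.*

*Proof.* See Appendix D.

For this $\bar\lambda$, fix a minimum-energy schedule with menu lengths. Call it the *reference schedule*, and denote its energy by $\bar E$.

*2) Separating time scales.* Let $\mathcal F$ be the family of sets
$$\{k\in\mathcal K:\ a_k\le\alpha,\ a_k/p_k\le\alpha'\},\qquad\alpha,\alpha'\ge0 .$$
It has at most $K^2+1$ members, including $\emptyset$ and $\mathcal K$.

**Lemma 3** (Decomposition). *There are sets $\emptyset=X_0\subseteq\dots\subseteq X_J=\mathcal K$ in $\mathcal F$, and times $t_0<\dots<t_J=T$ of the form $2^{-i}T$ with $i=O(n+Q)$, such that:*

1. *$t_b/t_{b-1}\le2^{Q+1}$ for every $b\ge1$.*
2. *Every device that starts before $t_b$ in the reference schedule belongs to $X_b$.*
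3. *There are numbers $\delta_1,\dots,\delta_{J-1}$ of sum at most $\varepsilon\bar E$ with the following property. In any collection of nonoverlapping uploads with menu lengths, the devices of $X_b$ starting at or after $t_b/2$ have total computation energy at most $\delta_b$.*

*Proof.* See Appendix E.

*3) Choosing devices within a scale.* A small excess in total length can be very costly, so the next lemma allows none. It adapts the rounding argument of [12] to a cardinality constraint.

Suppose each device has finitely many *options*, each with a length and a vector in $[0,1]^d$. A *selection* chooses $m$ devices and one option for each.

**Lemma 4** (Representative Selections). *For $0<\eta\le1/2$, one can compute a list of selections with the following property. For every selection whose total vector lies in $[0,1]^d$, some listed selection has no greater total length and a total vector within $\eta$ of it in every coordinate. The running time is $2^{O(d^3\eta^{-1}\log(d/\eta))}$ times a polynomial in the input length.*

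*Proof.* See Appendix F.

**Algorithm 1** (Joint Scheduler). Run Steps 1–3 for every power $\bar\lambda$ of $1+\varepsilon$ and every power $U$ of two. All enumerated prices, energies and times are restricted to $[2^{-O(n+Q)},2^{O(n+Q)}]$.

**Step 1.** Construct the menus and $\mathcal F$.

**Step 2.** For each pair $X'\subsetneq X$ in $\mathcal F$, build a list of *segments*, that is, sequences of distinct devices of $X\setminus X'$ with menu lengths. Include the empty segment.

Enumerate a count $m\le M$, a power $U'$ of two, and times $t'<t\le T$ of the form $2^{-i}T$ with $t/t'\le2^{Q+1}$. Set $\rho_0=t'$ and $\rho_{i+1}=\min\{(1+\varepsilon)\rho_i,t\}$, stopping at $\rho_I=t$.

An option of device $k$ is a menu length $\tau$ and a *level* $i\in\{0,\dots,I\}$. Level $I$ is forbidden if $t=T$. The option's vector is
$$v_0=\frac{g_k(\tau)+\mathbf 1_{i<I}\,a_k/\rho_i^2}{U'},\qquad v_j=\mathbf 1_{i<j}\,\frac{\min\{\tau,\rho_j\}}{2\rho_j}\quad(1\le j\le I).\tag{3}$$
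Discard options with $v_0>1$ and apply Lemma 4 with $\eta=\varepsilon/2$. Sort each listed selection by increasing level to obtain a segment.

**Step 3.** Put $\Delta=\varepsilon U/K$. A state $(X,m,j)$ has $X\in\mathcal F$ and integers $0\le m\le M$, $0\le j\le2K/\varepsilon$. It stores a partial schedule of $m$ devices outside $X$ that ends at $T$ and has energy at most $j\Delta$. Initially, $(\mathcal K,0,0)$ stores the empty schedule, which starts at $T$.

Process the sets $X$ by decreasing cardinality. For each $X'\subsetneq X$, prepend each listed segment to the stored schedule, provided the new start time is positive. If the segment has $m'$ devices and energy $E$ in this position, offer the result to state $(X',m+m',j+\lceil E/\Delta\rceil)$. Each state keeps the offer with the latest start time.

**Output.** Over all runs, return a stored schedule with $m=M$ and the smallest $j\Delta$.

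### C. Performance Guarantee

**Theorem 4** (Near-Optimal Joint C²RM). *For every instance and every $\varepsilon\in(0,1)$, Algorithm 1, run with a suitable accuracy parameter $\Theta(\varepsilon)$, returns a feasible policy with exactly $M$ participants and energy at most $(1+\varepsilon)E^*$. It uses $2^{O(\varepsilon^{-9})}n^{O(1)}$ bit operations.*

*Proof.* See Appendix G.

**Remark 2** (Scope). The deadline and the bandwidth constraint are met without relaxation. The dependence on $\varepsilon$ is large, so Theorem 4 classifies the problem's approximability and is not offered as a practical scheduler. By Theorem 3, this dependence cannot be made polynomial unless P = NP.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

Subject to $f+f'=s$, the minimum of $C_kf^3+G_kf'^3$ is $a_ks^3/W_k^3$. It is attained only when $C_kf^2=G_kf'^2$. Jensen's inequality then gives $E_k^{\rm cmp}\ge a_k/r_k^2$. Jensen's inequality for the measure $B_k(t)\,dt$ gives $E_k^{\rm cmm}\ge g_k(\tau_k)$. Equality requires constant speeds with this CPU-GPU split, a constant power density wherever $B_k>0$, and no surplus work or bits.

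Devices $k,\dots,M$ transmit only after $r_k$, so
$$\hat r_k:=T-\sum_{j\ge k}\tau_j\ge r_k>0 .$$
The schedule has start times $\hat r_k$, and hence uses no more energy than the policy. If the energies are equal, then $\hat r_k=r_k$ for all $k$. Devices $k,\dots,M$ then fill the band almost everywhere on $[r_k,T]$. By backward induction, device $k$ occupies exactly $[r_k,r_{k+1}]$, with the whole band. This proves Lemma 1.

For a fixed order, $\sum_k[a_k/r_k^2+g_k(r_{k+1}-r_k)]$ is strictly convex on $0<r_1<\dots<r_M<T$ and tends to infinity at the boundary. It therefore has a unique minimizer, which is its only stationary point. Its derivative in $r_k$ is $-2a_k/r_k^3+\lambda_k-\lambda_{k-1}$, which gives (1). There are finitely many ordered lists, so $E^*$ is attained.

For fixed allocation, write $b_k=B_k/B$ and $t_k=T-r_k$. The least energy for these values is $\sum_k[a_k/(T-t_k)^2+g_k(b_kt_k)]$. It diverges as $b_k\to0$, $t_k\to0$ or $t_k\to T$, so $E^{\rm fix}$ is attained. If $M\ge2$, the minimizer has simultaneous uploads just before $T$. It is not a schedule, and Lemma 1 improves it strictly. ∎

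### B. Proof of Theorem 2

Keep $g_k$ and $b_k=B_k/B$ defined with the original $B$. Then $E^{\rm fix}(\beta B,\sigma T)$ is the minimum, over the selected set and over $\sum_kb_k\le\beta$ and $0<t_k<\sigma T$, of
$$\Phi(b,t)=\sum_k\Big[\frac{a_k}{(\sigma T-t_k)^2}+g_k(b_kt_k)\Big].$$
This function is jointly convex, because $g_k(bt)=c_k\sum_{j\ge1}\ell_k^j(bt)^{1-j}/j!$ and each term is log-convex.

*Sufficiency.* Given a schedule, set $t_k=\sigma T-r_k$ for $k\le M+1$, and $b_k=\tau_k/t_k$. Then $\Phi(b,t)$ equals its energy. By the arithmetic-geometric mean inequality,
$$\sum_{k=1}^Mb_k=\sum_{k=1}^M\Big(1-\frac{t_{k+1}}{t_k}\Big)\le M\Big[1-\Big(\frac{t_{M+1}}{t_1}\Big)^{1/M}\Big]\le M\big[1-(1-1/\sigma)^{1/M}\big].$$

*Necessity.* The last bound can be approached arbitrarily closely. For $\sigma>1$, take $t_k$ geometric and let $r_1\to0$. For $\sigma=1$, let the ratios $t_{k+1}/t_k$ tend to zero. If (2) fails, we can therefore choose start times with $\sum_kb_k>\beta$.

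Take $K=M$. Choose $c_k$ so that $-g_k'(\tau_k)=1/t_k$, and set $a_k=r_k^3b_k/(2t_k)$. At $(b,t)$ we then have $\partial\Phi/\partial b_k=-1$ and $\partial\Phi/\partial t_k=0$. Convexity gives
$$E^{\rm fix}(\beta B,\sigma T)\ge\Phi(b,t)+\sum_kb_k-\beta>\Phi(b,t)\ge E^*(B,T).$$

*Unbounded ratio.* Let $K=M=2$, $\ell_k=1$ and $a_2=T^2$. Choose $c_k$ so that $g_k(T/2)=1$. For each $T$, a sufficiently small $a_1$ gives $E^*\le7$, by taking $r_1$ near $0$ and $r_2=T/2$.

Suppose that $E^{\rm fix}\le H$ for a constant $H>1$ along a sequence $T\to0$. Then $r_2\ge T/\sqrt H$ in the optimal fixed allocation. For each $q<1$ we have $g_k(qT/2)\to\infty$, so eventually $b_kt_k\ge qT/2$. Thus
$$b_1+b_2\ge\frac q2\Big(1+\frac1{1-H^{-1/2}}\Big).$$
This exceeds $1$ for $q$ close to $1$, a contradiction. ∎

### C. Proof of Theorem 3

An instance of 3-Partition consists of positive integers $A,x_1,\dots,x_{3m}$ with $A/4<x_j<A/2$ and $\sum_jx_j=mA$. Deciding whether the $x_j$ split into $m$ groups of sum $A$ is NP-complete even with unary input [13]. Put
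$$S=m(A+1),\quad \mu_i=i(A+1)-\tfrac12,\quad\gamma=\tfrac12-\tfrac1e,\quad\Lambda=\zeta S^4,\quad N=\Lambda^2,$$
where $\zeta$ is a large absolute integer. All $O(\cdot)$ constants in this appendix are independent of $\zeta$.

Every device has $\ell_k=1$ and $a_k=w_kT^3/2$, with *weight* $w_k$ as follows. The values $c_0$ and $T$ are chosen below.

| Devices | $w_k$ | $c_k$ |
|---|---|---|
| One anchor, indexed $0$ | $\Lambda$ | $c_0$ |
| One item for each $x_j$ | $x_j$ | $N^2x_j^2(2\Lambda+x_j)$ |
| $N$ markers of group $i$, for each $i=1,\dots,m$ | $(1+\gamma\mu_i/\Lambda)/N$ | $\Lambda$ |

Let $\Omega$ be the total weight. It satisfies $\Omega\le\Lambda+S+S^2/\Lambda\le\Lambda+S+1$.

We use two estimates:
$$0\le\psi(y)-(2y)^{-1/2}\le\tfrac12,\qquad \psi(1+s)=1-s/e+O(s^2)\quad(0\le s\le1).\tag{4}$$
The first follows from $z^2/2\le\varphi(z)\le z^2e^z/2$ and $e^{-z/2}\ge1-z/2$. The second follows from $\varphi(1)=1$ and $\varphi'(1)=e$.

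*Step 1: linearizing the computation energy.* For an order $\pi$, let $\Omega_k$ be the total weight of device $k$ and its predecessors. Define
$$H_k(x)=\min_{\tau>0}\,[g_k(\tau)+x\tau],\qquad F(\pi)=\sum_kH_k(\Omega_k).$$
The minimizer is $\psi(x/c_k)$, which also equals $H_k'(x)$.

We have $(1-s)^{-2}\ge1+2s$ on $[0,1)$, and $(1-s)^{-2}\le1+2s+8s^2$ on $[0,\frac12]$. Apply these bounds with $s=(T-r_k)/T$, and note that $\sum_kw_k(T-r_k)=\sum_k\Omega_k\tau_k$.

In every order, the lengths $\psi(\Omega_k/c_k)$ have sum at most $\bar\tau=1+\sum_k\psi(w_k/c_k)$. Choose $T\ge4\Omega\bar\tau^2$. Using these lengths for the upper bound, the least energy $E(\pi)$ in order $\pi$ satisfies
$$0\le E(\pi)-\Omega T/2-F(\pi)\le4\Omega\bar\tau^2/T\le1.\tag{5}$$

*Step 2: placing the anchor.* Let $Z=\sum_{k\ne0}(2c_k+\Omega)$ and $c_0=2\Omega N^2(Z+1)^2$. Taking $\tau=1$ in the definition of $H_k$ shows that $F(\pi)\le H_0(\Lambda)+Z$ when the anchor is first. Otherwise $\Omega_0\ge\Lambda+1/N$, and (4) gives
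$$F(\pi)\ge H_0(\Lambda)+N^{-1}\sqrt{c_0/(2\Omega)}=H_0(\Lambda)+Z+1 .$$
Thus $F$ is minimized with the anchor first. We consider only such orders from now on.

*Step 3: removing an order-independent term.* For $k\ne0$, put $y_k=\Omega_k-\Lambda\in[0,S+1]$. Define
$$\Pi(y)=N\Big(\frac{y^2}2-\frac{y^3}{12\Lambda}\Big),\qquad R_k(y)=H_k(\Lambda+y)-\Pi(y)+\Pi(y-w_k).$$
By telescoping, $F(\pi)=H_0(\Lambda)+\Pi(\Omega-\Lambda)+\sum_{k\ne0}R_k(y_k)$. Moreover,
$$R_k'(y)=\psi\Big(\frac{\Lambda+y}{c_k}\Big)-Nw_k\Big(1-\frac y{2\Lambda}+\frac{w_k}{4\Lambda}\Big).$$

Let $0\le y\le S+1$. For an item of weight $x$, (4) shows that the first term is
$$Nx\sqrt{\frac{1+x/(2\Lambda)}{1+y/\Lambda}}+O(1)=Nx\Big(1-\frac y{2\Lambda}+\frac x{4\Lambda}\Big)+O(xS^2).$$
Hence $R_k(y)=R_k(0)+O(xS^3)$.

For a marker of group $i$, (4) gives $R_k'(y)=\gamma(y-\mu_i)/\Lambda+O(S^2/\Lambda^2)$. Hence
$$R_k(y)=R_k(0)+\frac\gamma{2\Lambda}\big[(y-\mu_i)^2-\mu_i^2\big]+O(S^3/\Lambda^2).$$
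The errors over all items and all $mN$ markers sum to $O(S^4)$.

Now lay the items and markers consecutively on $[0,S]$ in the order $\pi$. Give item $j$ length $x_j$ and each marker length $1/N$. Let $Y_i$ be the set, of measure one, occupied by group $i$.

Every point in the interval of marker $k$ is within $O(S^2/\Lambda)$ of $y_k$. Therefore
$$\frac1N\sum_{k\in\text{group }i}(y_k-\mu_i)^2=\int_{Y_i}(y-\mu_i)^2dy+O(S^3/\Lambda).$$
Combining these estimates gives
$$F(\pi)=F_0+\frac{\gamma\Lambda}2V(\pi)+O(S^4),\qquad V(\pi)=\sum_{i=1}^m\Big[\int_{Y_i}(y-\mu_i)^2dy-\frac1{12}\Big],\tag{6}$$
where
$$F_0=H_0(\Lambda)+\Pi(\Omega-\Lambda)+\sum_{k\ne0}R_k(0)+\frac{\gamma\Lambda}2\sum_i\Big(\frac1{12}-\mu_i^2\Big)$$
does not depend on $\pi$.

*Step 4: the gap.* Let $I_i=[\mu_i-\frac12,\mu_i+\frac12]$. Since $Y_i$ and $I_i$ both have measure one,
$$V(\pi)=\sum_i\int_{Y_i\triangle I_i}\big|(y-\mu_i)^2-\tfrac14\big|\,dy .$$
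If a partition exists, alternate its groups with the marker groups. Then $Y_i=I_i$ for all $i$, and $V=0$.

Conversely, suppose $V<1/100$. Each $I_i\setminus Y_i$ has measure less than $1/4$, since otherwise $V\ge2\int_0^{1/8}s(1-s)\,ds=11/768$. An item containing $\mu_i$ would cover at least half of $I_i$, so no item contains a centre. No item fits after $\mu_m$.

The items before $\mu_1$, or between two consecutive centres, have total length less than $A+\frac12$. By integrality, each of these $m$ totals is at most $A$. They sum to $mA$, so each equals $A$, and a partition exists.

By (5) and (6), a sufficiently large $\zeta$ separates the optimal energies of yes-instances and no-instances by at least $1$ on either side of $\Omega T/2+F_0+\gamma\Lambda/400$. This threshold can be approximated to within $1/4$ in polynomial time.

*Step 5: rational parameters.* The number of devices, the coefficients and their reciprocals, $T$ and $E^*$ can all be bounded by a polynomial in $S$. Rescale time by $\ln2$, so that $L_k=B=1$, and choose $T$ so that the rescaled deadline is an integer.

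Take $W_k=N_0=1$ and $C_k=G_k$. Rational values of $C_k$ and $h_k$ with polynomially bounded numerators and denominators realize the rescaled $a_k$ and $c_k$ to any prescribed inverse-polynomial relative accuracy. The energy of each schedule is a positive linear combination of these coefficients. Hence $E^*$ changes by at most the same relative amount, and the gap persists.

This proves strong NP-hardness. The relative gap is inverse polynomial in $S$, and $n$ is polynomial in $S$, which proves the second assertion. ∎

### D. Proof of Lemma 2

For $q\ge1$,
$$D_k(\lambda)\le\sqrt q\,D_k(q\lambda),\qquad g_k(D_k(q\lambda))\le q\,g_k(D_k(\lambda)).\tag{7}$$
The first inequality holds because $\varphi(z)/z^2=\int_0^1se^{sz}ds$ increases. For the second, put $z=\ell_k/D_k(\lambda)$. Then
$$\frac{\ell_k\lambda}{g_k(D_k(\lambda))}=z\Big(\frac z{1-e^{-z}}-1\Big),$$
which increases with $z$. By (7), any two lengths on one menu have ratio at most $\sqrt{2(1+\varepsilon)/\varepsilon}\le\kappa$.

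Take an optimal schedule, and let $j$ be the first index with $\lambda_j>\varepsilon\lambda_M$. The equilibrium (1) gives
$$(1-\varepsilon)\lambda_M\le\lambda_M-\lambda_{j-1}=\sum_{k\ge j}\frac{2a_k}{r_k^3}\le\frac{2E^*}{r_j}.$$
For $k<j$, shorten $\tau_k$ to $D_k(\varepsilon\lambda_M)$. Along this change $|g_k'|\le\varepsilon\lambda_M$. The communication energy therefore grows by at most
$$\varepsilon\lambda_M\sum_{k<j}\tau_k\le\varepsilon\lambda_Mr_j\le4\varepsilon E^* .$$

Let $\bar\lambda$ be $\lambda_M$ rounded up to a power of $1+\varepsilon$. Round every current price up to such a power, and use the corresponding menu length. By (7), communication energy grows by a further factor of at most $(1+\varepsilon)^2$. All lengths have only decreased, so computation energy has not increased.

Finally, we bound the magnitudes. Fill $[T/2,T]$ with any $M$ devices, using lengths proportional to $\ell_k$. This shows that $E^*\le2^{O(n)}$, while $E^*\ge\min_ka_k/T^2\ge2^{-O(n)}$. In any schedule of energy $2^{O(n)}$, the bound on $a_k/r_k^2$ gives $r_k\ge2^{-O(n)}$. Equation (1) now gives the stated range for $\bar\lambda$. ∎

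### E. Proof of Lemma 3

Summing over the devices of the reference schedule, define
$$u(t)=\sum_k\frac{a_k}{r_k^2}\min\Big\{\frac{r_k}t,\frac t{r_k}\Big\}^{1/2}.$$
The function $tu(t)$ is increasing, and
$$\sum_{i\in\mathbb Z}u(2^{-i}T)\le\frac{2\bar E}{1-2^{-1/2}}\le7\bar E.\tag{8}$$

We claim that a reference device $k$ with start time $r=r_k\le T/3$ satisfies
$$a_k\le7ru(r)\min\{\tau_k,r\}.\tag{9}$$
If $\tau_k\ge r$, this follows from $u(r)\ge a_k/r^2$.

Otherwise, move $k$ behind all devices that start in $(r,3r)$. Such devices exist, because $k$ ends before $2r$, and the last of them ends at or after $3r$. The new start time of $k$ is at least $2r$, which saves at least $3a_k/(4r^2)$.

Each overtaken device $j$ now starts at $r_j-\tau_k\ge r$. Its computation energy grows by a factor of at most $(1+\tau_k/r)^2\le1+3\tau_k/r$. These devices had total computation energy at most $\sqrt3\,u(r)$. Optimality of the reference schedule gives
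$$\frac{3a_k}{4r^2}\le\frac{3\sqrt3\,u(r)\tau_k}{r}.$$
Since $4\sqrt3<7$, this proves (9).

Define
$$X(t)=\{k\in\mathcal K:\ a_k\le7\kappa\,tu(t)\min\{p_k,t\}\}.$$
These sets belong to $\mathcal F$ and increase with $t$. By (9) and $\tau_k\le\kappa p_k$, the set $X(t)$ contains every reference device starting before $t$, provided $t\le T/3$.

Next consider any nonoverlapping uploads by devices of $X(t)$, with menu lengths $\tilde\tau_k$ and start times $\tilde r_k\ge t/2$. The intervals $[\tilde r_k,\tilde r_k+\min\{\tilde\tau_k,t\}]$ do not overlap, and each lies in $[\tilde r_k,3\tilde r_k]$. Hence
$$\sum_k\frac{a_k}{\tilde r_k^2}\le7\kappa tu(t)\sum_k\frac{\min\{\tilde\tau_k,t\}}{\tilde r_k^2}\le63\kappa tu(t)\int_{t/2}^\infty\frac{ds}{s^2}=126\kappa u(t).\tag{10}$$

Partition the times $2^{-i}T$, $i\ge2$, by the residue of $i$ modulo $Q$. By (8), the values of $u$ on some class sum to at most $7\bar E/Q$. Let $t_0$ be the largest member of this class not exceeding the first reference start time, which is at least $2^{-O(n)}$ by Appendix D. Let $t_1<\dots<t_{J-1}$ be the larger members, and let $t_J=T$.

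For $0<b<J$, set $X_b=X(t_b)$ and $\delta_b=126\kappa u(t_b)$. Properties 1 and 2 hold by construction. Property 3 follows from (10) and $\sum_b\delta_b\le882\kappa\bar E/Q=\varepsilon\bar E$. ∎

### F. Proof of Lemma 4

Put $\theta=\eta/(3d+3)$. Call an option *large* if some coordinate exceeds $\theta$, and *small* otherwise. The *type* of a large option is its vector rounded down to multiples of $\theta^2$.

A selection with total vector in $[0,1]^d$ has at most $d/\theta$ large options. Enumerate the multiset of their types, and create one *seat* for each member. Also enumerate the total vector $\bar v$ of its small options, rounded down to multiples of $\theta$. There are $2^{O(d^3\eta^{-1}\log(d/\eta))}$ possibilities.

For each possibility, form a linear program. It has a nonnegative variable for each small option, for each pair of a large option and a seat of its type, and for the omission of each device. Minimize total length subject to the following constraints.

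- The variables of each device sum to one.
- The variables of each seat sum to one.
- The omission variables sum to the number of devices minus $m$.
- The total vector of small options lies between $\bar v$ and $\bar v+\theta\mathbf 1$.

For the correct guess, the given selection is feasible. Take an optimal vertex. Suppose it has $q$ fractional variables, of which $q'$ belong to seats.

At most $q/2$ device constraints and $q'/2$ seat constraints involve fractional variables, since each such constraint involves at least two. At a vertex, the columns of these variables in the tight constraints are linearly independent. Thus $q\le q/2+q'/2+d+1$, or $q-q'\le2(d+1)$.

Fix all integral variables and drop the vector constraints. Each remaining variable occurs in one device constraint and at most one other constraint. The system is therefore totally unimodular, with integer right-hand sides. We can compute an integral solution of no greater length, and we add it to the list.

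Its total vector differs from that of the given selection in three ways. In each coordinate, the seats contribute at most $(d/\theta)\theta^2$, the guess $\bar v$ contributes at most $\theta$, and the rounding contributes at most $2(d+1)\theta$. The sum is $\eta$. ∎

### G. Proof of Theorem 4

Every stored partial schedule has distinct devices, a positive start time and energy at most $j\Delta$. It remains to exhibit a good sequence of transitions.

Consider the run with $\bar\lambda$ from Lemma 2 and $E^*\le U<2E^*$. Take $X_b$ and $t_b$ from Lemma 3, and set $\delta_J=0$. Let $\mathcal M$ be the reference device set and $s_0$ its first start time. Define
$$\mathcal B_b=\mathcal M\cap(X_b\setminus X_{b-1}),\qquad s_b=s_0+\sum_{k\in\mathcal M\cap X_b}\tau_k .$$
Then $s_J=T$. Let $\bar E_b$ be the reference energy of the devices in $\mathcal B_b$.

**Claim.** *If $\mathcal B_b\ne\emptyset$, the list for $X_{b-1}\subsetneq X_b$ contains a segment of $|\mathcal B_b|$ devices with the following property. Whenever it ends at or after $s_b$, it starts at or after $s_{b-1}$ and has energy at most*
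$$\frac{(1+\varepsilon)^3}{(1-\varepsilon)^2}\bar E_b+\delta_b.\tag{11}$$

To prove the claim, take $m=|\mathcal B_b|$, $t'=t_{b-1}$ and $t=t_b$ in Step 2. Let $U'$ be $(1+\varepsilon)^2\bar E_b$ rounded up to a power of two.

By Property 2, every $k\in\mathcal B_b$ has $r_k\ge\rho_0$. Give it its reference length and the largest level $i$ with $\rho_i\le r_k$. If $t_b=T$, this level is below $I$, as required. Let $(V_0,\dots,V_I)$ be the total vector (3) of this selection.

Levels $i<I$ satisfy $\rho_i\ge r_k/(1+\varepsilon)$, so $U'V_0\le(1+\varepsilon)^2\bar E_b\le U'$. For $j\ge1$, all but the last of the uploads starting before $\rho_j$ lie within $[0,\rho_j]$, so $V_j\le1$. Lemma 4 therefore applies.

The reference uploads starting before $\rho_j$ have total length at least $\rho_j-s_0$. By Property 2, each belongs to $X_{b-1}$ or to $\mathcal B_b$. Hence
$$s_{b-1}+\sum_{k\in\mathcal B_b:\,r_k<\rho_j}\tau_k\ge\rho_j\qquad(0\le j\le I).$$
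This remains true when each $\tau_k$ in the sum is truncated at $\rho_j$. Thus $s_{b-1}\ge\rho_0$, and $s_{b-1}+2\rho_jV_j\ge\rho_j$ for $j\ge1$.

Lemma 4 supplies a segment whose total length is at most $s_b-s_{b-1}$ and whose total vector is within $\varepsilon/2$ of $V$. If it ends at or after $s_b$, it starts at or after $s_{b-1}$. Its level-$0$ devices then start at or after $\rho_0$. For $j\ge1$, its level-$j$ devices start at or after
$$s_{b-1}+2\rho_j(V_j-\varepsilon/2)\ge(1-\varepsilon)\rho_j .$$
Its communication energy, together with its computation energy at levels below $I$, is consequently at most
$$(1-\varepsilon)^{-2}U'(V_0+\varepsilon/2)\le(1-\varepsilon)^{-2}(1+\varepsilon)^3\bar E_b .$$
Level-$I$ devices occur only if $b<J$. They belong to $X_b$ and start after $t_b/2$, so Property 3 bounds their computation energy by $\delta_b$. This proves the claim.

*Accuracy.* Apply the claim for $b=J,\dots,1$. Use the empty segment when $\mathcal B_b=\emptyset$, and skip $b$ when $X_b=X_{b-1}$. Inductively, some state $(X_b,|\mathcal M\setminus X_b|,j_b)$ stores a schedule starting at or after $s_b$. The claim applies to whichever schedule that state retained, because it requires only this bound on the start time.

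Each nonempty segment increases $j_b\Delta$ by at most (11) plus $\Delta$, and there are at most $K$ such segments. The final state has $M$ devices and
$$j_0\Delta\le\frac{(1+\varepsilon)^3}{(1-\varepsilon)^2}\bar E+\varepsilon\bar E+\varepsilon U=(1+O(\varepsilon))E^* .$$
For small $\varepsilon$ this is at most $2U$, so all these states lie in the table. Rescaling $\varepsilon$ gives the stated accuracy.

*Running time.* The numbers of enumerated parameters and states are polynomial in $n$ and $1/\varepsilon$. Lemma 4 is used with $d=I+1=O(Q/\varepsilon)=O(\varepsilon^{-5/2})$ and $\eta=\varepsilon/2$. Its running time and list size are thus $2^{O(\varepsilon^{-9})}n^{O(1)}$.

*Finite precision.* First replace each $a_k$ by a rational upper bound within a factor $1+\varepsilon$. At every enumerated price, $z=\ell_k/D_k(\lambda)$ lies between $2^{-O(n+Q)}$ and $O(n+Q)$. Since $z\varphi'(z)\le(z+2)\varphi(z)$, each interval defining a menu entry has relative width at least a constant times $\varepsilon/(n+Q)$. Bisection with polynomial precision finds a dyadic number inside it.

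Finally, replace each menu energy $g_k(\tau)$ by a rational upper bound within a factor $1+\varepsilon$. The arguments after Lemma 2 do not use the functional form of $g_k$, so they apply to these values. The two replacements lose a factor of at most $(1+\varepsilon)^2$, and all remaining operations use exact rational arithmetic. ∎

## References

[1] Q. Zeng, Y. Du, K. Huang, and K. K. Leung, "Energy-efficient resource management for federated edge learning with CPU-GPU heterogeneous computing," arXiv:2007.07122, 2020.

[2] Z. Yang, M. Chen, W. Saad, C. S. Hong, and M. Shikh-Bahaei, "Energy efficient federated learning over wireless communication networks," arXiv:1911.02417, 2019.

[3] X. Mo and J. Xu, "Energy-efficient federated edge learning with joint communication and computation design," arXiv:2003.00199, 2020.

[4] C. You, Y. Zeng, R. Zhang, and K. Huang, "Asynchronous mobile-edge computation offloading: Energy-efficient resource management," arXiv:1801.03668, 2018.

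[5] B. Luo, X. Li, S. Wang, J. Huang, and L. Tassiulas, "Cost-effective federated learning in mobile edge networks," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 12, 2021.

[6] D. Xu, "Latency minimization for TDMA-based wireless federated learning networks," *IEEE Trans. Veh. Technol.*, 2024.

[7] P. Zheng, N. Keshtiarast, P. K. Bishoyi, Y. Zhu, Y. Hu, M. Petrova, and A. Schmeink, "Joint communication scheduling and resource allocation for distributed edge learning: Seamless integration in next-generation wireless networks," arXiv:2505.08682, 2025.

[8] N. Megow and J. Verschae, "Dual techniques for scheduling on a machine with varying speed," *SIAM J. Discrete Math.*, vol. 32, no. 3, pp. 1541–1571, 2018.

[9] K. Heeger, D. Hermelin, and D. Shabtay, "Approximate total weighted completion time with convex controllable processing times," arXiv:2607.22133, 2026.

[10] W. E. Smith, "Various optimizers for single-stage production," *Naval Res. Logist. Quart.*, vol. 3, pp. 59–66, 1956.

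[11] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, pp. 130–136, 1985.

[12] V. Bonifaci and A. Wiese, "Scheduling unrelated machines of few different types," arXiv:1205.0974, 2012.

[13] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.
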